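# Tight Regret Bounds for Risk-Sensitive Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even-Dar, Kearns and Wortman proved that no online algorithm has vanishing regret when it is scored by its mean reward minus a multiple of its standard deviation. We determine how large the unavoidable regret is. We treat the criteria $\mu-\lambda\sigma^p$ for $1\le p\le 2$, which run from their measure to the variance criterion of Markowitz. For rewards in $[-1,1]$ and any number $K\ge2$ of experts, the minimax regret is within absolute constant factors of $\lambda((2-p)^2+\lambda^2)/(1+\lambda)^2$. For every $p$ we also find the exact leading constant as $\lambda\to0$ and as $\lambda\to\infty$. In particular, weak risk aversion costs $(1+o(1))\lambda/8$ under the standard deviation, but only $(1+o(1))\frac{16}{27}\lambda^3$ under the variance.

## 1 Introduction

Worst-case online learning can match the average reward of the best expert, but an investor also cares about how much the rewards fluctuate. A standard way to express this is to subtract a risk penalty from the mean $\mu$ of the reward sequence. The penalty may be a multiple $\lambda$ of the standard deviation $\sigma$ or, following Markowitz [11], of the variance $\sigma^2$. We study both as members of the family $\mu-\lambda\sigma^p$.

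The closest earlier work is that of Even-Dar, Kearns and Wortman [5]. Their Theorem 2 shows that every online algorithm has constant regret for $\mu-\sigma$. Their Theorem 3 extends this to $\mu-\lambda\sigma$, without giving the dependence on $\lambda$. For the variance they prove a bicriteria guarantee for the algorithm of [4]. It weighs the means of the algorithm and the expert differently, and as a worst-case regret bound it gives order $\lambda$, which an algorithm that ignores risk also achieves. The later work known to us concerns other models.[^1] Thus it was known that some regret must be paid, but not how much.

Our first result gives the minimax regret up to absolute constants, for all $p$ and $\lambda$ at once. The lower bound needs only two experts, and it holds for randomized algorithms that know the horizon. We then find the exact leading terms at both ends of the range of $\lambda$:

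| Penalty | $\lambda\to0$ | $\lambda\to\infty$ |
|---|---|---|
| $\lambda\sigma$ | $\lambda/8$ | $\lambda/2$ |
| $\lambda\sigma^p$, $1<p<2$ | $C_p\lambda$, with $C_p>0$ given by (1) | $\lambda/2^p$ |
| $\lambda\sigma^2$ | $16\lambda^3/27$ | $\lambda/4$ |

So the impossibility theorem of [5] extends to the variance, but the regret there is smaller by two powers of $\lambda$.

Here is the intuition. Each criterion behaves like an additive quadratic utility whose coefficient depends on the final mean and deviation, which the algorithm does not yet know. For $p<2$ the coefficient is about $\lambda\sigma^{p-2}$, so it is uncertain by order $\lambda$. For $p=2$ it is $\lambda/(1+2\lambda\mu)$, which is uncertain only by order $\lambda^2$. Since the utility has curvature of order $\lambda$, an error $\epsilon$ in the coefficient costs about $\epsilon^2/\lambda$.

We begin with the lower bounds. As in [5], the hard sequences have a random opening followed by a deterministic stretch. We give all the experts the same rewards in that stretch and tune the risk premium in the opening, so that the ending decides which expert was better.

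The second half of the paper gives two algorithms. The first follows a fixed quadratic utility and attains the optimal order. The second adjusts its utility to a calibrated forecast of its own next reward, and attains the constants $16/27$ and $2^{-p}$. Responding to calibrated forecasts is an established approach to non-additive objectives [10, 1]. What is new here is the choice of response and the two sharp inequalities that show it to be optimal.

[^1]: Warmuth and Kuzmin [16] receive a covariance matrix in each round, which makes the loss additive over time. The mean-variance results of [12, 13, 14] assume rewards that are independent and identically distributed over time.

## 2 Preliminaries

We use the model of [5]. There are $K\ge2$ experts. In round $t$ the algorithm $A$ chooses a probability vector $\boldsymbol w_t$, sees the rewards $\boldsymbol x_t\in[-1,1]^K$, and receives $y_t=\boldsymbol w_t\cdot\boldsymbol x_t$. Let $\mu_T(A)$ and $\sigma_T(A)$ be the mean and standard deviation of $y_1,\dots,y_T$, where the variance is normalized by $T$. Define $\mu_T(k)$ and $\sigma_T(k)$ for expert $k$ in the same way. For $p\in[1,2]$ and $\lambda>0$, put
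$$MV_T=\mu_T-\lambda\sigma_T^p,\qquad \mathit{Regret}_T(A,\boldsymbol x)=\max_k MV_T(k)-MV_T(A).$$
The minimax regrets with unknown and known horizon are
$$\mathcal R(p,\lambda)=\inf_A\limsup_{T\to\infty}\sup_{\boldsymbol x}\mathit{Regret}_T(A,\boldsymbol x),\qquad \mathcal R^{\rm fix}(p,\lambda)=\liminf_{T\to\infty}\inf_A\sup_{\boldsymbol x}\mathit{Regret}_T(A,\boldsymbol x).$$
For a randomized algorithm we take the expected regret. Clearly $0\le\mathcal R^{\rm fix}\le\mathcal R$. By scaling, rewards in $[-M,M]$ give minimax regret $M\,\mathcal R(p,\lambda M^{p-1})$.

Define
$$\Phi(p,\lambda)=\lambda\,\frac{(2-p)^2+\lambda^2}{(1+\lambda)^2}$$
and
$$H_\kappa(s,r)=\kappa s(r-s)+s^p-r^p,\qquad C_p=\min_{\kappa\ge0}\ \max_{s,r\in[0,1]}H_\kappa(s,r).\tag{1}$$

**Theorem 1.** *Let $K\ge2$, $p\in[1,2]$ and $\lambda>0$.*

*(a) $\ \Phi(p,\lambda)/6400\le\mathcal R^{\rm fix}(p,\lambda)\le\mathcal R(p,\lambda)\le71\,\Phi(p,\lambda)$.*

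*(b) If $\lambda\le1/16$, then $\mathcal R(p,\lambda)=C_p\lambda+O(\lambda^2)$, with an absolute implied constant. Here $C_1=1/8$ and $C_2=0$.*

*(c) If $\lambda\le1/4$, then*
$$\tfrac{16}{27}\lambda^3(1-4\lambda)\le\mathcal R^{\rm fix}(2,\lambda)\le\mathcal R(2,\lambda)\le\tfrac{16}{27}\lambda^3\left(1-\tfrac43\lambda\right)^{-2}.$$

*(d) $\ 2^{-p}\lambda-\frac12\le\mathcal R^{\rm fix}(p,\lambda)\le\mathcal R(p,\lambda)\le2^{-p}\lambda+2$.*

Parts (a) and (b) imply that $C_p>0$ for $p<2$. We do not determine the exact value at intermediate $\lambda$, nor the constant in (b) when the horizon is known.

The lower bounds are proved in Sections 3 and 4, and the upper bounds in Sections 5 and 6. The algorithms are deterministic, and their guarantees hold even against the best constant rebalanced portfolio.

The only outside result we need is the standard bound for exponential weights with a decreasing learning rate [3, Theorem 2.3], which we call Hedge. Given $n\ge2$ actions with gains $g_t(i)\in[-G,G]$, Hedge deterministically chooses strictly positive distributions $P_t$ from past gains, so that for every $T$ and every gain sequence
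$$\max_i\sum_{t\le T}g_t(i)\le\sum_{t\le T}\sum_iP_t(i)g_t(i)+4G\sqrt{T\ln n}.\tag{2}$$
Since (2) holds for every sequence, $g_t$ may depend on $P_t$.

## 3 A Lower Bound for Every Level of Risk Aversion

This section proves the lower bound in Theorem 1(a).

**Theorem 2.** *For all $p\in[1,2]$ and $\lambda>0$, we have $\mathcal R^{\rm fix}(p,\lambda)\ge\Phi(p,\lambda)/6400$.*

All our lower bounds come from one construction with two experts. Any further experts copy the first.

An **opening** consists of numbers $b,d,h$ and $u_-<0<u_+$ such that $|b+du|+|hu|\le1$ for $u=u_\pm$. Let $\chi_1,\dots,\chi_n$ be independent uniform signs, and set
$$X_t(u)=(b+du)\chi_t+hu.$$
In round $t\le n$ the experts receive $X_t(u_-)$ and $X_t(u_+)$. Choosing weights thus amounts to choosing a *position* $u_t\in[u_-,u_+]$.

An **ending** is a triple $(\tau,c,\nu)$ with $0<\tau\le1$, $\nu\ge0$ and $|c|+\nu\le1$. Play continues to a time $T$ with $n=\lfloor\tau T\rfloor$, and in each round $t>n$ every expert receives $c+(-1)^t\nu$. As $n\to\infty$, a fixed position $u$ has variance and score
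$$V(u)=\tau(b+du)^2+(1-\tau)\nu^2+\tau(1-\tau)(hu-c)^2,$$
$$F(u)=\tau hu+(1-\tau)c-\lambda V(u)^{p/2}.$$
The function $F$ is concave, because $\sqrt V$ is the Euclidean norm of an affine function of $u$ and $p\ge1$.

**Lemma 1.** *Fix an opening and two endings, with scores $F_+$ and $F_-$. Suppose that*
$$F_+(u_+)-F_+(0)\ge v\quad\text{and}\quad F_-(u_-)-F_-(0)\ge v.$$
*Then $\mathcal R\ge v$. If the endings have the same $\tau$, then $\mathcal R^{\rm fix}\ge v$.*

**Proof:** We may assume $v>0$. Let $\bar u$ be the average position of the algorithm during the opening, and fix either ending. Below, "error" means a random variable with expected absolute value $O(n^{-1/2})$, uniformly over algorithms.

The position $u_t$ is chosen before $\chi_t$ is seen. Hence $(b+du_t)\chi_t$ and $hu_t(b+du_t)\chi_t$ are bounded martingale differences, and their averages are errors. Up to errors, the mean reward in the opening is therefore $h\bar u$, and the mean squared reward is
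$$\frac1n\sum_{t\le n}\left[(b+du_t)^2+h^2u_t^2\right]\ge(b+d\bar u)^2+h^2\bar u^2.$$
Including the ending, we get $\mu_T(A)=\tau h\bar u+(1-\tau)c$ and $\sigma_T(A)^2\ge V(\bar u)$, again up to errors. The map $x\mapsto x^{p/2}$ is subadditive and $F$ is concave, so
$$E\,MV_T(A)\le E\,F(\bar u)+o(1)\le F(E\bar u)+o(1).$$
For a fixed position these inequalities are equalities, so the experts have expected scores $F(u_\pm)+o(1)$.

The number $E\bar u$ does not depend on the ending. This remains true when $T$ is announced, provided that the endings share $\tau$ and hence can share $T$.

If $E\bar u\le0$, use the ending $+$. Concavity and $F_+(u_+)>F_+(0)$ give $F_+(E\bar u)\le F_+(0)$, so the expected regret is at least $v-o(1)$. If $E\bar u>0$, use the ending $-$ in the same way. Finally, some fixed choice of signs gives at least the expected regret. □

**Proof of Theorem 2:** Take $\tau=b=1/2$ and $d=1$. We will choose $0\le h\le3\lambda$. Consider the interval $|u|\le1/(12(1+\lambda))$. On it the rewards lie in $[-1,1]$, and $V\ge1/12$ and $V''=1+h^2/2$. Since $p\le2$, on this interval
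$$F''\ge-\lambda\,\tfrac p2V^{p/2-1}V''\ge-\lambda\sqrt{12}\,(1+\tfrac92\lambda^2)\ge-L,\qquad L:=16\lambda(1+\lambda)^2.$$
Suppose two endings satisfy $F_+'(0)\ge g$ and $F_-'(0)\le-g$, where $0<g\le\lambda(1+\lambda)$. Then $u_\pm=\pm g/L$ lie in the interval, and Lemma 1 applies with $v=g^2/(2L)$.

For a given ending, $V(0)=\frac18+\frac{\nu^2}2+\frac{c^2}4$ and
$$F'(0)=\tfrac12(h-\lambda\gamma+\lambda\gamma hc),\qquad \gamma:=\tfrac p2V(0)^{p/2-1}\in[\tfrac12,3].$$

First let the endings differ in their means, taking $c=\pm1$ and $\nu=0$. They have the same $\gamma$. The choice $h=\lambda\gamma$ gives $F_\pm'(0)=\pm\lambda^2\gamma^2/2$. So we may take $g=\lambda^2/8$, which gives $\mathcal R^{\rm fix}\ge\lambda^3/(2048(1+\lambda)^2)$.

Next, for $p<2$, let the endings differ in their volatility. Take $c=0$, with $\nu=1$ in the ending $+$ and $\nu=0$ in the ending $-$. Then
$$\gamma_--\gamma_+=(5^{1-p/2}-1)\gamma_+\ge\tfrac14(2-p)\ln5\ge\tfrac25(2-p).$$
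The choice $h=\lambda(\gamma_++\gamma_-)/2$ gives $F_\pm'(0)=\pm\lambda(\gamma_--\gamma_+)/4$. So we may take $g=\lambda(2-p)/10$, which gives $\mathcal R^{\rm fix}\ge\lambda(2-p)^2/(3200(1+\lambda)^2)$. This bound is trivially true for $p=2$.

Averaging the two bounds proves the theorem. □

## 4 Lower Bounds with Exact Constants

We now tune the same construction to each of the three regimes.

**Theorem 3.** *The lower bounds in parts (b), (c) and (d) of Theorem 1 hold.*

For part (b) we need to understand the optimum in (1). Think of $s$ as the deviation of the algorithm and $r$ as that of the expert. The best $\kappa$ balances the danger of taking too little risk against the danger of taking too much. The next lemma shows that the second danger arises at a smaller value of $s$. An adversary can therefore move from the first situation to the second by appending zeros.

**Lemma 2.** *The minimum in (1) is attained at some $\kappa\in(0,8]$. We have $C_1=1/8$ and $C_2=0$. If $C_p>0$, then for this $\kappa$ there are points with*
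$$H_\kappa(s_1,r_1)=H_\kappa(s_2,r_2)=C_p,\qquad 0\le r_2<s_2<s_1<r_1\le1.$$

**Proof:** Let $U_1(\kappa)$ and $U_2(\kappa)$ be the maxima of $H_\kappa$ over $r\ge s$ and over $r\le s$. Both are continuous, $U_1$ is nondecreasing, and $U_2$ is nonincreasing. Moreover $U_1(0)=0<1=U_2(0)$, while $U_1(8)\ge H_8(\frac12,1)\ge1\ge U_2(8)$. So they agree at some $\kappa\in(0,8]$. Wherever they agree, their common value is $C_p$.

For $p=1$ we have $H_2(s,r)=(2s-1)(r-s)$, so $U_1(2)=U_2(2)=1/8$, attained at $(\frac34,1)$ and $(\frac14,0)$. For $p=2$ we have $H_2(s,r)=-(r-s)^2$, so $C_2=0$.

Now suppose $C_p>0$, so that $p<2$, and let $(s_i,r_i)$ attain $U_i(\kappa)$. Positivity of $H_\kappa$ forces $r_1>s_1>0$ and $r_2<s_2$. With the convexity of $r^p$, it also gives
$$\kappa s_1>\frac{r_1^p-s_1^p}{r_1-s_1}\ge ps_1^{p-1},\qquad \kappa s_2<\frac{s_2^p-r_2^p}{s_2-r_2}\le ps_2^{p-1}.$$
Hence $s_1^{p-2}<\kappa/p<s_2^{p-2}$, and so $s_2<s_1$. □

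**Proof of Theorem 3:** *Part (b).* We may assume $C_p>0$. With the points of Lemma 2, take
$$d=1-\kappa\lambda,\quad b=ds_1,\quad h=\kappa\lambda s_1,\quad u_+=r_1-s_1,\quad u_-=\frac{s_1}{s_2}(r_2-s_2).$$
This is an opening, because $s_1+u_\pm\in[0,1]$ and $|u_\pm|\le1$. Both endings have $c=\nu=0$, with $\tau_+=1$ and $\tau_-=(s_2/s_1)^2$. For either ending, $\sqrt{V(u)}=\sqrt\tau(s_1+u)+O(\lambda)$ with an absolute constant. Substituting gives
$$F_+(u_+)-F_+(0)=\lambda H_\kappa(s_1,r_1)+O(\lambda^2),$$
$$F_-(u_-)-F_-(0)=\lambda H_\kappa(s_2,r_2)+O(\lambda^2).$$
Lemma 1 yields $\mathcal R\ge C_p\lambda-O(\lambda^2)$.

*Part (c).* Take $b=1-2\lambda$, $d=1$, $h=2\lambda b$ and $u_\pm=\pm2h/3$. This is an opening, since $\frac23h(1+h)\le2\lambda$. Use the endings $(\frac13,\pm1,0)$. Then
$$F_\pm(u)-F_\pm(0)=\frac\lambda3\left[\pm\frac43hu-\Big(1+\frac23h^2\Big)u^2\right].$$
At $u=u_\pm$ this equals
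$$\tfrac4{27}\lambda h^2(1-\tfrac23h^2)\ge\tfrac{16}{27}\lambda^3(1-2\lambda)^2(1-\tfrac83\lambda^2)\ge\tfrac{16}{27}\lambda^3(1-4\lambda),$$
and Lemma 1 applies.

*Part (d).* Take $b=d=0$, $h=1$, $u_\pm=\pm1$, and the endings $(\frac12,\pm1,0)$. Then $F_\pm(u_\pm)-F_\pm(0)=2^{-p}\lambda\pm\frac12$, and Lemma 1 applies once more. □

The last construction with $\tau=1/10$ gives $\mathcal R^{\rm fix}(1,1)\ge1/5$. For comparison, the proof in [5] yields about $0.011$ on a reward interval of the same length.

## 5 A Matching Upper Bound

This section proves the upper bounds in parts (a) and (b) of Theorem 1. We combine two familiar devices: replacing a mean-variance objective by a quadratic utility [9], and running exponential weights on gradients [8].

The algorithm **quad**$(\kappa)$ runs Hedge on the $K$ experts with gains
$$g_t(k)=(1-\kappa\lambda y_t)(x_t^k-y_t),$$
and plays $\boldsymbol w_t=P_t$.

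From now on, $z_t$ is the reward of an arbitrary expert or fixed mixture of experts, and $D_t=z_t-y_t$. When applied to these sequences, $E$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to a uniformly random round in $\{1,\dots,T\}$.

**Theorem 4.** *Let $0\le\kappa\lambda\le1/2$, and let $A$ be* **quad**$(\kappa)$. *Put $m=\mu_T(A)$, $s=\sigma_T(A)$, $r=\sigma_T(z)$ and $\kappa'=\kappa/(1-\kappa\lambda m)$. Then $|\kappa'-\kappa|\le2\kappa^2\lambda$, and for every reward sequence and every $T$,*
$$MV_T(z)-MV_T(A)\le\lambda H_{\kappa'}(s,r)+24\sqrt{\frac{\ln K}T}.$$

**Proof:** The first claim follows from $1-\kappa\lambda m\ge1/2$. The gains lie in $[-3,3]$ and have mean zero under $P_t$. Applying (2) and averaging over the mixture that defines $z$, we get
$$(1-\kappa\lambda m)\,ED-\kappa\lambda\,\mathrm{Cov}(y,D)=E[(1-\kappa\lambda y)D]\le12\sqrt{(\ln K)/T}.$$
By Cauchy–Schwarz, $\mathrm{Cov}(y,D)=\mathrm{Cov}(y,z)-s^2\le s(r-s)$. Hence
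$$ED\le\lambda\kappa's(r-s)+24\sqrt{(\ln K)/T}.$$
Adding $\lambda(s^p-r^p)$ to both sides finishes the proof. □

**Corollary 1.** *The upper bounds in parts (a) and (b) of Theorem 1 hold.*

**Proof:** For (b), use the $\kappa\le8$ of Lemma 2. Since $|s(r-s)|\le1$, we have $H_{\kappa'}\le C_p+128\lambda$.

For (a), the choice $\kappa=0$ gives $\mathcal R\le\lambda$. If $\lambda>1/4$ or $p<3/2$, then $\lambda\le25\,\Phi$ and we are done.

Otherwise take $\kappa=2$. The second derivative of $r^p$ on $(0,1]$ is at least $p(p-1)\ge3/4$. Therefore
$$H_{\kappa'}(s,r)\le(\kappa's-ps^{p-1})(r-s)-\tfrac38(r-s)^2\le\tfrac23(\kappa's-ps^{p-1})^2.$$
For $q\in[\frac32,2]$ and $s\in(0,1]$, the derivative of $qs^{q-1}$ in $q$ is $s^{q-1}(1+q\ln s)$, which lies in $[-2,1]$. So $|2s-ps^{p-1}|\le2(2-p)$ on $[0,1]$. Together with $|\kappa'-2|\le8\lambda$, this gives
$$\mathcal R\le\tfrac23\lambda\big(2(2-p)+8\lambda\big)^2\le\tfrac{136}3\lambda\big((2-p)^2+\lambda^2\big)\le71\,\Phi.\qquad\square$$

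For the variance, Theorem 4 has a simple form. We have $H_{\kappa'}(s,r)\le(\kappa'-2)^2s^2/4$ and $m^2s^2\le m^2(1-m^2)\le1/4$. So for $\lambda\le1/4$, the algorithm **quad**$(2)$ satisfies
$$\mu_T(A)-\lambda\sigma_T(A)^2\ \ge\ \mu_T(z)-\lambda\sigma_T(z)^2-\frac{\lambda^3}{(1-2\lambda)^2}-24\sqrt{\frac{\ln K}T}$$
at every time $T$. Unlike the bicriteria bound of [5], this has the same trade-off on both sides.

## 6 Optimal Constants from Calibrated Forecasts

It remains to prove the upper bounds in parts (c) and (d) of Theorem 1.

**Theorem 5.** *(i) If $\lambda\le1/4$, then $\mathcal R(2,\lambda)\le\frac{16}{27}\lambda^3(1-\frac43\lambda)^{-2}$.*

*(ii) For every $\epsilon>0$ there is an algorithm $A$ such that, for all sufficiently large $T$, every reward sequence and every $z$,*
$$\sigma_T(A)^2\le\sigma_T(z)^2+\tfrac14+\epsilon.$$

Part (ii) implies the upper bound in Theorem 1(d). Indeed, subadditivity gives $\sigma_T(A)^p\le\sigma_T(z)^p+(\frac14+\epsilon)^{p/2}$, and two means differ by at most 2. The lower bound in Theorem 1(d) then shows that the constant $1/4$ in (ii) is optimal.

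The plan is to sort the rounds into groups according to a forecast of the algorithm's own reward. Within each group, the algorithm will approximately satisfy the first-order condition for maximizing $2a\mu-\sigma^2-\beta\mu^2$. The term $\beta\mu^2$ discourages the group means from drifting apart. We will use $\beta=2/3$ for (i) and $\beta=1/2$ for (ii).

The algorithm **cal**$(a,\beta,N)$ has parameters $a\ge0$, $\beta\in[0,1]$ and an integer $N\ge1$. Let $\phi_0,\dots,\phi_N$ be the piecewise linear hat functions on the uniform grid of $[-1,1]$. They are nonnegative and sum to 1, and each is supported on an interval of length at most $4/N$. The algorithm runs Hedge on the $(N+1)K$ pairs $(j,k)$, and keeps numbers $W_0,\dots,W_N$ that start at 0. Round $t$ has three steps.

1. Let $S(f)=\sum_jW_j\phi_j(f)$. If $S(1)\ge0$, set $f_t=1$. Otherwise, if $S(-1)\le0$, set $f_t=-1$. Otherwise let $f_t$ be a zero of $S$.
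2. Play $w_t^k$ proportional to $\sum_jP_t(j,k)\phi_j(f_t)$.
3. Add $\phi_j(f_t)(y_t-f_t)$ to each $W_j$, and give Hedge the gains
$$g_t(j,k)=\phi_j(f_t)\big(a+(1-\beta)f_t-y_t\big)(x_t^k-y_t).$$

Step 1 is deterministic calibration, as developed in [7, 15, 6]. Step 2 uses the time-selection technique of Blum and Mansour [2].

Put $q_j=\frac1T\sum_{t\le T}\phi_j(f_t)$, and ignore indices with $q_j=0$. Let $E_j$ be the average that gives round $t$ the weight $\phi_j(f_t)/(Tq_j)$, so that $E=\sum_jq_jE_j$. Define
$$\xi_j=E_jy,\qquad\delta_j=E_jD,\qquad\varepsilon_j=\max\{0,\ (a-\beta\xi_j)\delta_j-\mathrm{Cov}_j(y,D)\}.$$

**Lemma 3.** *For* **cal**$(a,\beta,N)$, *every reward sequence and every $z$,*
$$\sum_jq_j\varepsilon_j\le\frac8N+O\left((a+1)N\sqrt{\frac{\ln(NK)}T}\right).$$

**Proof:** Step 1 ensures that $S(f_t)(y_t-f_t)\le0$. So $\sum_jW_j^2$ grows by at most 4 in each round, and at time $T$ we have $\sum_j|W_j|\le2\sqrt{(N+1)T}$. Also $\xi_j-E_jf=W_j/(Tq_j)$. Hence, whenever $\phi_j(f_t)>0$,
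$$|f_t-\xi_j|\le\frac4N+\frac{|W_j|}{Tq_j}.\tag{3}$$

By Step 2, the gains have mean zero under $P_t$. Their absolute value is at most $2(a+2)$. So (2) gives, for each $j$,
$$q_jE_j\big[(a+(1-\beta)f-y)D\big]\le8(a+2)\sqrt{\frac{\ln((N+1)K)}T}.$$
Now replace $f$ by $\xi_j$. By (3) and $|D|\le2$, the left side changes by at most $8q_j/N+2|W_j|/T$. It becomes $q_j[(a-\beta\xi_j)\delta_j-\mathrm{Cov}_j(y,D)]$. Taking positive parts and summing over $j$ proves the lemma. □

The constant $16/27$ comes from the following inequality. Equality holds when $\xi$ is 0 with probability $1/3$ and 1 otherwise, which is the pattern of means in the lower bound of Section 4.

**Lemma 4.** *If a random variable $\xi\in[-1,1]$ has mean $m$, then*
$$E\left[(1-\xi^2)(m-\xi/3)^2\right]\le4/27.$$

**Proof:** By symmetry assume $m\ge0$. The case $m=1$ is trivial. If $m\le1/6$, then $\sqrt{1-\xi^2}\,|m-\xi/3|\le\frac16+\frac16$, so the expectation is at most $1/9$.

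For $1/6<m<1$, we claim that
$$(1-m)(1+\xi)(m-\xi/3)^2\le4/27.$$
If $\xi/3>m$, the left side is at most $2/36$. Otherwise, two applications of the AM–GM inequality give
$$(1-m)(m-\xi/3)^2\le\tfrac4{27}(1-\xi/3)^3\quad\text{and}\quad(1+\xi)(1-\xi/3)^3\le1.$$
This proves the claim. Multiply it by $(1-\xi)/(1-m)$, which is nonnegative and has mean 1, and take expectations. □

**Proof of Theorem 5(i):** Run **cal**$(a,\frac23,N)$ with $a=1/(2\lambda)\ge2$, and put $m=Ey$. The regret against $z$ is
$$\lambda\big[2a\,ED-2\,\mathrm{Cov}(y,D)-\mathrm{Var}\,D\big].$$
We have $\mathrm{Cov}(y,D)=\sum_jq_j[\mathrm{Cov}_j(y,D)+(\xi_j-m)\delta_j]$ and $\mathrm{Var}\,D\ge\sum_jq_j\mathrm{Var}_jD$. So the regret is at most
$$\lambda\sum_jq_j\big[2(a+m-\xi_j)\delta_j-2\,\mathrm{Cov}_j(y,D)-\mathrm{Var}_jD\big].\tag{4}$$

Let $\theta_j=(m-\xi_j/3)/(a-2\xi_j/3)$. Then $|\theta_j|\le1$ and $a+m-\xi_j=(1+\theta_j)(a-2\xi_j/3)$. By the definition of $\varepsilon_j$, the bracket in (4) is at most
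$$2\theta_j\mathrm{Cov}_j(y,D)-\mathrm{Var}_jD+4\varepsilon_j\le\theta_j^2\,\mathrm{Var}_jy+4\varepsilon_j\le\frac{(1-\xi_j^2)(m-\xi_j/3)^2}{(a-2/3)^2}+4\varepsilon_j.$$
The first inequality is $\mathrm{Var}_j(D-\theta_jy)\ge0$, and the second uses $|y|\le1$.

Since $\sum_jq_j\xi_j=m$, Lemma 4 bounds (4) by
$$\tfrac{16}{27}\lambda^3(1-\tfrac43\lambda)^{-2}+4\lambda\sum_jq_j\varepsilon_j.$$
Apply Lemma 3, let $T\to\infty$, and take the infimum over $N$. □

For part (ii), we measure the algorithm's rewards from a center $c(m)$ that depends on the mean $m$ of the comparator. Define
$$\psi(\ell)=\begin{cases}\ell^2+\frac14,&0\le\ell\le\frac12,\\ \ell,&\frac12\le\ell\le1,\end{cases}\qquad c(m)=1-\sqrt{\psi(1-m)}\quad(0\le m\le1),$$
and put $c(-m)=-c(m)$. The function $c$ is continuous, and $|c|\le1/2$.

**Lemma 5.** *Let $y,z$ be random variables in $[-1,1]$, and put $D=z-y$, $\xi=Ey$ and $\delta=ED$. If $\mathrm{Cov}(y,D)\ge-\xi\delta/2$, then for every $m\in[-1,1]$,*
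$$E(y-c(m))^2-E(z-m)^2\le\tfrac14.$$

**Proof:** Negating $y$, $z$ and $m$ if necessary, assume $m\ge0$. Write $c=c(m)$, $\ell=1-m$, $\zeta=Ez$ and $Z=1-\zeta\ge0$. By hypothesis,
$$\mathrm{Var}\,y-\mathrm{Var}\,z=-2\,\mathrm{Cov}(y,D)-\mathrm{Var}\,D\le\xi\delta-\mathrm{Var}\,D.$$
So it suffices to show that
$$Q:=\xi(\zeta-2c)+c^2-(\zeta-m)^2-\mathrm{Var}\,D\le\tfrac14.$$

*Case 1: $\xi\ge0$.* Drop the term $\mathrm{Var}\,D$. What remains is affine in $\xi$. At $\xi=0$ it is at most $c^2\le1/4$. At $\xi=1$ it equals $\psi(\ell)-[Z+(Z-\ell)^2]$. The minimum of the bracket over $Z\ge0$ is $\psi(\ell)-\frac14$, so $Q\le\frac14$.

In the other cases $\xi=-x<0$ and $\delta=\zeta+x$. If $\delta>0$, then $\mathrm{Cov}(y,D)\ge x\delta/2>0$. So $\mathrm{Var}\,y>0$, and Cauchy–Schwarz gives $\mathrm{Var}\,D\ge x^2\delta^2/(4\,\mathrm{Var}\,y)$. We have $\mathrm{Var}\,y\le1-x^2$. We also have $\mathrm{Var}\,y\le\mathrm{Cov}(y,z)\le(1-x)Z$, where the last step is $E[(1+y)(1-z)]\ge0$. Thus
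$$\delta>0\ \Longrightarrow\ \mathrm{Var}\,D\ge\frac{x^2\delta^2}{4(1-x^2)}\quad\text{and}\quad\mathrm{Var}\,D\ge\frac{x^2\delta^2}{4(1-x)Z},\tag{5}$$
and both denominators are positive. We will also use the elementary inequality
$$X^2+BY^2\ge\frac B{1+B}(X+Y)^2\qquad(B\ge0).\tag{6}$$

*Case 2: $\xi<0$ and $\ell\ge1/2$.* Here $\ell=(1-c)^2$, so $2c-m=c^2$ and $0\le c<0.3$. With $g=m-\zeta$,
$$Q=(1+x)c^2+\big[xg-g^2-\mathrm{Var}\,D\big].$$
We claim that the bracket is at most $\ell^2/4$. If $\delta\le0$, then $g=m+x-\delta\ge x$, and the bracket is nonpositive.

If $\delta>0$, put $\omega=(g-x/2)+\delta=m+x/2\in[0,1]$. Apply the first bound in (5), and then (6) with $B=x^2/(4(1-x^2))$, for which $B/(1+B)\ge x^2/4$. The bracket is at most
$$\frac{x^2}4-\Big(g-\frac x2\Big)^2-B\delta^2\le\frac{x^2}4(1-\omega^2)\le\ell^2\omega^2(1-\omega^2)\le\frac{\ell^2}4,$$
where we used $x/2=\omega-m\le\ell\omega$. This proves the claim.

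Hence $Q\le2c^2+(1-c)^4/4$. This convex function of $c$ equals $1/4$ at $c=0$ and is below $1/4$ at $c=0.3$. So $Q\le1/4$.

*Case 3: $\xi<0$ and $\ell\le1/2$.* Put $\eta=\frac12-c$. Then $\eta(1+\eta)=\ell^2$ and $0\le\eta<0.21$. It follows that $\eta(1-\eta)\ge0.65\,\ell^2$ and $2\eta\ge1.65\,\ell^2$. Let $B=0.65+1.65x$ and $\Lambda=B/(1+B)$. By (6),
$$\begin{aligned}Q-\tfrac14&=x(Z-2\eta)-\eta(1-\eta)-(Z-\ell)^2-\mathrm{Var}\,D\\&\le xZ-B\ell^2-(Z-\ell)^2-\mathrm{Var}\,D\\&\le Z(x-\Lambda Z)-\mathrm{Var}\,D.\end{aligned}$$
We are done unless $\rho:=\Lambda Z/x$ lies in $(0,1)$. In that case the identities $\Lambda(1+x)=\frac{13}{33}+x$ and $\delta=1+x-Z$ give
$$\Lambda\delta=\tfrac{13}{33}+x(1-\rho)>\tfrac{13}{33}.$$
So $\delta>0$, and the second bound in (5) yields
$$\frac{Z(x-\Lambda Z)}{\mathrm{Var}\,D}\le\frac{4x(1-x)\,\rho^2(1-\rho)}{(\Lambda\delta)^2}\le\frac{4/27}{(13/33)^2}<1.$$
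Thus $Q\le1/4$ in this case as well. □

**Proof of Theorem 5(ii):** We first extend Lemma 5 to pairs $(y,z)$ that violate its hypothesis. Let $\varepsilon=\max\{0,-\xi\delta/2-\mathrm{Cov}(y,D)\}$ be the violation, and let $J=E(y-c(m))^2-E(z-m)^2$. Both are continuous functions of $m$ and of the first and second moments of $(y,z)$, and these range over a compact set.

By Lemma 5, $\varepsilon>0$ on the closed subset where $J\ge\frac14+\frac\epsilon2$. So $\varepsilon$ is bounded away from zero there. Since $J\le4$, there is a constant $L_\epsilon$ such that
$$J\le\tfrac14+\tfrac\epsilon2+L_\epsilon\,\varepsilon$$
for every $m\in[-1,1]$ and every pair of random variables in $[-1,1]$.

Now run **cal**$(0,\frac12,N)$ and put $m=\mu_T(z)$. Applying the last inequality to each $E_j$ gives
$$\sigma_T(A)^2-\sigma_T(z)^2\le\sum_jq_j\big[E_j(y-c(m))^2-E_j(z-m)^2\big]\le\tfrac14+\tfrac\epsilon2+L_\epsilon\sum_jq_j\varepsilon_j.$$
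Choose $N>32L_\epsilon/\epsilon$. By Lemma 3, the last term is at most $\epsilon/2$ for all large $T$, uniformly over reward sequences and comparators. □

This completes the proof of Theorem 1.

## References

1. A. Bernstein and N. Shimkin. Response-Based Approachability and its Application to Generalized No-Regret Algorithms, arXiv:1312.7658, 2013.
2. A. Blum and Y. Mansour. From External to Internal Regret, *JMLR*, 8:1307–1324, 2007.
3. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*, Cambridge University Press, 2006.
4. N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved Second-Order Bounds for Prediction with Expert Advice, *COLT*, 217–232, 2005.
5. E. Even-Dar, M. Kearns, and J. Wortman. Risk-Sensitive Online Learning, *ALT*, 2006.
6. D. P. Foster and S. Hart. Forecast Hedging and Calibration, *Journal of Political Economy*, 2021.
7. S. M. Kakade and D. P. Foster. Deterministic Calibration and Nash Equilibrium, *COLT*, 2004.
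8. J. Kivinen and M. K. Warmuth. Exponentiated Gradient versus Gradient Descent for Linear Predictors, *Information and Computation*, 132(1):1–63, 1997.
9. D. Li and W.-L. Ng. Optimal Dynamic Portfolio Selection: Multiperiod Mean-Variance Formulation, *Mathematical Finance*, 10(3):387–406, 2000.
10. S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. Online Learning with Sample Path Constraints, *JMLR*, 10:569–590, 2009.
11. H. Markowitz. Portfolio Selection, *The Journal of Finance*, 7(1):77–91, 1952.
12. A. Sani, A. Lazaric, and R. Munos. Risk-Aversion in Multi-armed Bandits, *NIPS*, 2012.
13. S. Vakili, A. Boukouvalas, and Q. Zhao. Decision Variance in Online Learning, arXiv:1807.09089, 2018.
14. S. Vakili and Q. Zhao. Risk-Averse Multi-Armed Bandit Problems under Mean-Variance Measure, arXiv:1604.05257, 2016.
15. V. Vovk, A. Takemura, and G. Shafer. Defensive Forecasting, *AISTATS*, 2005.
16. M. K. Warmuth and D. Kuzmin. Online Variance Minimization, *COLT*, 2006.
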